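# Learning Conjunctive Concepts Over Continuous and Discrete Attributes to the Bayes Risk in Polynomial Time Under Variable Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider learning a conjunctive concept when each label is corrupted with an unknown probability that depends on the instance. We give an algorithm that converts any classifier noticeably better than the null concept into a conjunctive concept whose risk is within ε of the Bayes risk. It runs in polynomial time under both Massart and Tsybakov noise. The attributes may be continuous or discrete and strongly dependent. They need only be unknown monotone functions of the coordinates of an unobserved log-concave, or suitably heavy-tailed, random vector. Under Massart noise with bound η, no initial classifier is needed if the frequency of positive labels exceeds η by an inverse polynomial amount. This threshold is sharp for statistical query algorithms. The main step shows that every nonnull concept far from the target admits a substantially improving move.**

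***Index Terms*—Concept learning, convex measures, local search, Massart noise, PAC learning, risk minimization, Tsybakov noise.**

## I. Introduction

A learner given noisy examples can at best attain the risk of the correct concept. For conjunctive concepts, polynomially many examples suffice to approach this risk, and the difficulty lies in the optimization. In this paper we solve that optimization problem in polynomial time for a large nonparametric family of distributions, once the null concept can be beaten.

Let the instance $x$ have an unknown distribution $\mu$. We identify a concept with the set of instances it accepts, and write $h^*$ for the target. The label $y$ equals $I\{x\in h^*\}$, except that it is flipped with an unknown probability $\nu_x\le 1/2$. The risk $L(h)=\mathrm{Prob}[y\ne I\{x\in h\}]$ satisfies

$$L(h)-L(h^*)=\int_{h\triangle h^*}(1-2\nu_x)\,d\mu\le\mu(h\triangle h^*).\tag{1.1}$$

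Thus $L(h^*)$ is the Bayes risk.

*Definition 1.1:* The noise is *Massart noise* with bound $\eta<1/2$ if $\nu_x\le\eta$ for all $x$ [2]. It is *Tsybakov noise* with parameters $A\ge1$ and $\alpha>0$ if $\mu\{\nu_x\ge 1/2-u\}\le Au^\alpha$ for all $u>0$ [3].

Rajaraman and Sastry [1] minimize the risk locally with a team of learning automata. They report that, under mild conditions on $\mu$ and with $\nu_x<1/2$, the only local optima are the target and certain null concepts. This gives no bound on the learning time, since a concept far from the target may admit only minute improvements.

When $\nu_x$ is constant, conjunctions are efficiently learnable under every distribution [4], [5]. Under Massart noise, the distribution-free polynomial-time algorithms guarantee risk $\eta+\epsilon$ [6], [7], which can be much larger than $L(h^*)$. Risk $L(h^*)+\epsilon$ is attained by agnostic algorithms, at a higher cost. With $n$ attributes, the time is $2^{\tilde O(n^{1/3})}$ for arbitrary Boolean distributions and fixed $\epsilon$ [8], [9]. It is $n^{O(\log(1/\epsilon))}$ for Boolean product distributions (see [10]), and $n^{O(\log n/\epsilon^4)}$ for Gaussian distributions [11]. Some restriction is needed for polynomial time, because statistical query algorithms cannot achieve it in general [12], [13].

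For a single homogeneous halfspace under an isotropic log-concave distribution, polynomial time is possible with both kinds of noise [14], [15]. We know of no comparable result for conjunctions of unboundedly many dependent attributes.

We prove such a result here. The marginal distributions of the attributes are arbitrary, and the running time does not depend on how strongly the attributes are correlated. The one additional input is a *seed*, which is a set on which positive labels are more frequent than noise alone could make them. Often the whole instance space is a seed.

The algorithm relaxes the constraints of a hypothesis contained in the target, as in the classical elimination method [16], and it justifies each relaxation by a statistical test, as in [4], [5]. The new ingredient is a rule for choosing constraints to relax *together*, with a proof that one such choice always makes progress. The proof derives expansion from a Brunn–Minkowski inequality, an idea familiar from random walks in convex bodies [17].

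Section II gives the model and the algorithm, and Section III proves the main theorems. Section IV identifies the threshold for Massart noise. Section V treats Tsybakov noise, weak learners and the local optima of the risk. Section VI discusses what remains open.

## II. Problem Formulation

An instance consists of ordered and nominal attributes. An ordered attribute is real valued and may be continuous, ordinal or Boolean. A nominal attribute has finitely many unordered values. As in [1], a simple conjunctive concept confines each ordered attribute to a closed interval and each nominal attribute to a subset of its values.

With an ordered attribute $Y$ we associate the two *features* $Y$ and $-Y$. With a nominal attribute $Y$ we associate a feature $I\{Y=v\}$ for each value $v$. Let $z_1,\dots,z_m$ be all the features. Every simple conjunctive concept has the form

$$h(t)=\{x: z_i(x)\le t_i,\ 1\le i\le m\},\qquad t\in[-\infty,\infty]^m.\tag{2.2}$$

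We write $h^*=h(t^*)$. Inequalities between vectors are componentwise.

*Definition 2.1:* We call $\mu$ *latently convex* if the following hold.

1) Each nominal attribute is independent of the collection of all other attributes.
2) The features of the ordered attributes can be written as $z_i=\phi_i(\ell_i(\xi))$. Here $\phi_i$ is nondecreasing, $\ell_i$ is a nonzero linear form on $\Re^d$, and $\xi$ has a density $f$ for which $f^{-1/(d+1)}:\Re^d\to(0,\infty]$ is convex.

The learner does not observe $\xi$ and knows none of $d$, $f$, $\ell_i$ and $\phi_i$.

*Remark 2.1:* The condition on $f$ holds for all log-concave densities, and for multivariate Student densities with at least one degree of freedom. The definition therefore covers these distributions, their copulas with arbitrary marginals, and all product distributions. It also covers Boolean or ordinal data obtained by thresholding such vectors, as in multivariate probit models. Taking linear forms as attributes, we can treat polytopes whose facet directions belong to a known list.

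Fix $\eta\in[0,1/2]$, and define the *score* of a set $R$ by

$$\Phi(R)=E[(y-\eta)I\{x\in R\}].\tag{2.3}$$

The score is additive, and $\Phi(R)\le\mu(R)$.

*Definition 2.2:* A set $S$ is a *seed of advantage* $g>0$ if $\Phi(S)\ge g$ and the learner can test membership in $S$.

*Definition 2.3:* Fix $\kappa>0$. A vector $t^j\ge t$ is a *$j$-neighbor* of $t$ if, for every $i$,

1) $\mu\{z_j>t_j,\ z_i\le t^j_i\}\ge\kappa$;
2) $t^j_i\le s$ for every $s\ge t_i$ with $\mu\{z_j>t_j,\ z_i\le s\}\ge3\kappa$.

Thus each constraint is relaxed just enough to admit a small quantity of the instances that violate constraint $j$. A $j$-neighbor exists whenever $\mu\{z_j>t_j\}\ge3\kappa$. The gap between $\kappa$ and $3\kappa$ allows for sampling error.

Our algorithm, which we call CGrow, takes a seed $S$ and parameters $\eta,\kappa,\tau,N,J$. It starts with $t=(-\infty,\dots,-\infty)$ and performs the following round at most $J$ times.

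1) Draw $N$ instances. For each $j$ such that $\{z_j>t_j\}$ has empirical frequency at least $2\kappa$, form a vector $t^j$. Its $i$th component is the least $s\ge t_i$ for which $\{z_j>t_j,\ z_i\le s\}$ has empirical frequency at least $2\kappa$.
2) Let $R$ range over $S$ and the concepts $h(t^j)$. Partition $R\setminus h(t)$ according to the first violated constraint:
$$R_i=R\cap\{z_l\le t_l\text{ for all }l<i\}\cap\{z_i>t_i\}.\tag{2.4}$$
3) Draw $N$ fresh examples, and let $\hat\Phi$ be the empirical score. Look for $R$, $i$ and $s>t_i$ such that
$$\hat\Phi(R_i\cap\{z_i\le s\})\ge\tau,\qquad \hat\Phi(R_i\cap\{z_i\ge s\})\ge\tau.\tag{2.5}$$
If there is such a triple, choose one and replace $t_i$ by $s$. Otherwise stop.

The output is $h(t)$. In Step 3 it suffices to try the observed values of $z_i$.

The analysis uses the following theorem of Borell [18]. If $\xi$ is as in Definition 2.1, the convex sets $C_0,C_1$ have positive probability, and $0\le\lambda\le1$, then

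$$\frac1{\mathrm{Prob}[\xi\in(1-\lambda)C_0+\lambda C_1]}\le\frac{1-\lambda}{\mathrm{Prob}[\xi\in C_0]}+\frac{\lambda}{\mathrm{Prob}[\xi\in C_1]}.\tag{2.6}$$

*Lemma 2.1:* Let $C$ be a convex set, let $\rho$ be a convex function, and let $0<c\le1$. Put $H(s)=c\,\mathrm{Prob}[\xi\in C,\ \rho(\xi)\le s]$. Then $1/H$ is convex, with $1/0=\infty$. For $0<r\le M$,

$$H(r)-H(0)\ge\frac rM\,H(0)\,[H(M)-H(0)].\tag{2.7}$$

For $r,a>0$ with $H(-a)>0$,

$$H(r)-H(0)\le\frac{r\,H(r)^2}{a\,H(-a)}.\tag{2.8}$$

*Proof:* The sets $C_s=C\cap\{\rho\le s\}$ satisfy $(1-\lambda)C_s+\lambda C_{s'}\subset C_{(1-\lambda)s+\lambda s'}$. Convexity of $1/H$ follows from (2.6).

For (2.7) we may assume $H(0)>0$. Convexity gives

$$\frac1{H(0)}-\frac1{H(r)}\ge\frac rM\left[\frac1{H(0)}-\frac1{H(M)}\right].$$

Multiply by $H(0)H(r)$ and use $H(r)/H(M)\ge H(0)$.

For (2.8), compare the slopes of $1/H$ on $[-a,0]$ and $[0,r]$. This gives $1/H(0)-1/H(r)\le r/(aH(-a))$. Now multiply by $H(0)H(r)\le H(r)^2$. ■

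## III. Analysis of the Algorithm

We begin with an outline. A set of positive score must meet the target, so the second test in (2.5) keeps the hypothesis inside the target. The first test ensures that each update crosses a definite amount of probability, which bounds the number of rounds. The seed prevents the algorithm from stopping while the hypothesis is nearly null. None of these facts depends on the distribution.

It remains to show that the algorithm cannot stop at a nonnull hypothesis that misses much of the target. Relaxing one constraint may gain almost nothing, because the instances just outside it may also violate another. We show that if the second constraint blocks a substantial part of these instances, the neighbor of Definition 2.3 relaxes it as well.

We make the following assumptions.

A1) The distribution $\mu$ is latently convex.

A2) For $x\notin h^*$, we have $\nu_x\le\eta$.

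A3) There is a known nondecreasing function $\omega$, with $0<\omega(s)\le s$, such that $\Phi(R)\ge\omega(s)$ whenever $R\subset h^*$ and $\mu(R)\ge s>0$.

*Remark 3.1:* Massart noise with bound $\eta$ satisfies A2) and A3) with $\omega(s)=(1-2\eta)s$. Tsybakov noise satisfies them with $\eta=1/2$ and

$$\omega(s)=\frac s2\left(\frac{s}{2A}\right)^{1/\alpha}.\tag{3.9}$$

Indeed, $1/2-\nu_x$ is nonnegative, and it exceeds $(s/2A)^{1/\alpha}$ outside a set of probability at most $s/2$.

### A. Existence of a Good Neighbor

For $b,\epsilon\in(0,1)$, put

$$\kappa=\frac{\epsilon}{6m},\qquad \sigma=\frac{b^4\kappa^9}{512m}.\tag{3.10}$$

*Theorem 3.1:* Assume A1). Suppose that $t\le t^*$, $\mu(h(t))\ge b$ and $\mu(h^*\setminus h(t))\ge\epsilon$. Then there is an index $j$ with $\mu\{z_j>t_j\}\ge3\kappa$ such that every $j$-neighbor $t^j$ satisfies

$$t^j\le t^*,\qquad \mu(h(t^j)\setminus h(t))\ge\sigma.\tag{3.11}$$

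*Proof:* Call $j$ *heavy* if $\mu(h^*\cap\{z_j>t_j\})\ge3\kappa$, and *light* otherwise. Some index is heavy, since $3m\kappa<\epsilon$. If $j$ is heavy, then for each $i$ the value $s=t_i^*$ qualifies in condition 2) of Definition 2.3. Hence $t^j\le t^*$. It remains to find a heavy $j$ satisfying the second inequality in (3.11).

1) *Reduction to linear features.* Suppose a nominal feature $z_j=I\{Y=v\}$ is heavy. Then $0\le t_j<1\le t^j_j$. The thresholds of all features of $Y$ are nonnegative, because $h(t)$ is nonempty. Hence $h(t^j)\setminus h(t)$ contains every instance with $Y=v$ whose other attributes satisfy the constraints of $h(t)$. By independence, this event has probability at least $3\kappa b\ge\sigma$, and we are done.

We may therefore assume that all nominal features are light. For any other feature, the event $\{z_i\le s\}$ agrees almost surely with $\{\ell_i(\xi)\le\bar s\}$, where $\bar s=\sup\{v:\phi_i(v)\le s\}$. The map $s\mapsto\bar s$ is nondecreasing. The rest of the proof uses only such events and condition 1) of Definition 2.3. We may thus replace the thresholds by their images and take $z_i=\ell_i(\xi)$. The threshold $t_j$ of each heavy feature is finite, since both $\{z_j\le t_j\}$ and its complement have positive probability.

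2) *Bounds for one feature.* For heavy $j$, choose $w_j>0$ by continuity so that $\mu(h^*\cap\{z_j>t_j+w_j\})=\kappa$. Put

$$u_j=(z_j-t_j)/w_j.$$

For light $j$, put $w_j=0$.

Fix a heavy $j$ and let $T(s)=\mu\{u_j\ge s\}$. Then $T(1)\ge\kappa$ and $T(0)-T(1)\ge\kappa$. By Lemma 2.1, applied to $-u_j$, the function $1/T$ is convex. It is also nondecreasing, so its slopes on $(-\infty,1/2]$ are at most $2/\kappa$. Since $T\le1$, an increment of $T$ is no larger in absolute value than the corresponding increment of $1/T$. Consequently,

$$\mu\{s<u_j\le s'\}\le2(s'-s)/\kappa,\qquad s<s'\le1/2.\tag{3.12}$$

Likewise $1/T(1)-1/T(0)\ge\kappa$, and convexity gives

$$\mu\{u_j\ge M\}\le1/(\kappa M),\qquad M\ge1.\tag{3.13}$$

From now on, let

$$a=\frac{b\kappa^2}{16},\qquad M=\frac4{\kappa^2},\qquad r=\frac{b^3\kappa^8}{1024m}.$$

Note that $r\le a\le1/2$.

3) *A thin shell has probability of order $r$.* The function $H(s)=\mu(h(t+sw))$ has the form in Lemma 2.1. The nominal constraints supply $c$, the other light constraints supply $C$, and $\rho$ is the maximum of $u_j$ over heavy $j$. We have $H(0)\ge b$ and

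$$H(1)\ge\mu(h^*)-3m\kappa\ge H(0)+\epsilon/2.$$

By (2.7), the shell $D=h(t+rw)\setminus h(t)$ has probability at least $rb\epsilon/2=3mrb\kappa$. Every point of $D$ has $u_j>0$ for some heavy $j$. We can therefore fix a heavy $j$ with

$$\mu(D\cap\{u_j>0\})\ge3rb\kappa.\tag{3.14}$$

Let $t^j$ be any $j$-neighbor.

4) *The blocked part has probability of order $r^2$.* For heavy $i$, define

$$E_i=\{0<u_j\le r,\quad t_i^j<z_i\le t_i+rw_i\}.$$

A point of $D\cap\{u_j>0\}$ satisfies all light constraints of $h(t^j)$. If it lies outside $h(t^j)$, it therefore belongs to some $E_i$. We claim that

$$\mu(E_i)\le\frac{1024\,r^2}{b^2\kappa^7}.\tag{3.15}$$

If $t^j_i\ge t_i+rw_i$, then $E_i$ is empty. Otherwise, condition 1) of Definition 2.3 gives $\mu\{u_j>0,\ u_i\le r\}\ge\kappa$. By (3.12) and (3.13),

$$\mu\{-a<u_i\le r\}\le b\kappa/4,\qquad \mu\{u_j\ge M\}\le\kappa/4.$$

Together with $\mu(h(t))\ge b$, these bounds give

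$$\mu\{0<u_j\le M,\ u_i\le-a\}\ge\kappa/2,\qquad \mu\{u_j\le0,\ u_i\le-a\}\ge b/2.$$

Applying (2.7) with $C=\{u_i\le-a\}$ and $\rho=u_j$, we obtain

$$\mu\{0<u_j\le r,\ u_i\le-a\}\ge\frac rM\cdot\frac b2\cdot\frac\kappa2=\frac{rb\kappa^3}{16}.\tag{3.16}$$

Now exchange the roles of the two features, and put

$$G(s)=\mu\{0<u_j\le r,\ u_i\le s\}.$$

Inequality (3.16) bounds $G(-a)$ from below, and (3.12) gives $G(r)\le2r/\kappa$. Since $t^j_i\ge t_i$, inequality (2.8) yields

$$\mu(E_i)\le G(r)-G(0)\le r\cdot\frac{4r^2}{\kappa^2}\cdot\frac{16}{b\kappa^2}\cdot\frac{16}{rb\kappa^3}.$$

This is (3.15).

5) *Conclusion.* By (3.14), (3.15) and the choice of $r$,

$$\mu(h(t^j)\setminus h(t))\ge3rb\kappa-\frac{1024\,mr^2}{b^2\kappa^7}=2rb\kappa=\sigma.\qquad■$$

### B. Convergence of the Algorithm

*Theorem 3.2:* Assume A1)–A3), and let $S$ be a seed of advantage $g$. Given $\epsilon,\delta\in(0,1)$, define $\kappa$ and $\sigma$ by (3.10) with $b=g/2$, and put

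$$\tau=\frac{\omega(\sigma)}{3m},\qquad J=\left\lfloor\frac{2m}{\tau}\right\rfloor+1,\qquad N=\left\lceil\frac{32}{\tau^2}\ln\frac{10m^2J}{\delta}\right\rceil.\tag{3.17}$$

With probability at least $1-\delta$, CGrow outputs a conjunctive concept $h$ such that

$$h\subset h^*,\qquad\mu(h^*\setminus h)<\epsilon,\qquad L(h)\le L(h^*)+\epsilon.$$

The numbers of examples, arithmetic operations and membership tests for $S$ are polynomial in $m$, $1/\tau$ and $\log(1/\delta)$.

*Proof:*

1) *The estimates are accurate.* A round estimates at most $m^2+2m(m+1)\le5m^2$ functions of the form $s\mapsto\mathrm{Prob}[E,\ z_i\le s]$. The event $E$ is $\{z_j>t_j\}$, $R_i$ or $R_i\cap\{y=1\}$, and it is fixed before the relevant sample is drawn.

The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function has uniform error greater than $u$ with probability at most $2e^{-2Nu^2}$. Apply it to the variable equal to $z_i$ on $E$ and to $+\infty$ elsewhere. With probability at least $1-\delta$, all estimates in all rounds have uniform error at most $\tau/8$. We assume this from now on.

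Each empirical score in (2.5) is then within $\tau/2$ of its true value. Since $\tau\le\kappa$, each vector formed in Step 1 is a $j$-neighbor, and one is formed whenever $\mu\{z_j>t_j\}\ge3\kappa$.

2) *The inequality $t\le t^*$ is preserved.* By A2), every set disjoint from $h^*$ has score at most zero. If (2.5) holds, then $R_i\cap\{z_i\ge s\}$ has positive score and so meets $h^*$. Hence $s\le t_i^*$.

3) *There are few updates.* The first inequality in (2.5) gives

$$\mu\{t_i<z_i\le s\}\ge\Phi(R_i\cap\{z_i\le s\})\ge\tau/2.$$

Thus each update increases $\sum_i\mu\{z_i\le t_i\}$ by at least $\tau/2$. This sum lies in $[0,m]$, so one of the first $J$ rounds makes no update.

4) *An update is made if some listed set has $\Phi(R\setminus h(t))\ge3m\tau$.* In that case $\Phi(R_i)\ge3\tau$ for some $i$. Let

$$s=\inf\{v:\Phi(R_i\cap\{z_i\le v\})\ge3\tau/2\}.$$

This number is finite. By right continuity, $\Phi(R_i\cap\{z_i\le s\})\ge3\tau/2$, which also shows that $s>t_i$. Taking the limit from the left gives $\Phi(R_i\cap\{z_i<s\})\le3\tau/2$. Hence $\Phi(R_i\cap\{z_i\ge s\})\ge3\tau/2$, and (2.5) holds.

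5) *The final hypothesis is accurate.* Consider the round without an update. If $\mu(h(t))<g/2$, then

$$\Phi(S\setminus h(t))\ge g-\mu(h(t))>g/2\ge\sigma\ge3m\tau,$$

contrary to part 4). Thus $\mu(h(t))\ge b$.

If also $\mu(h^*\setminus h(t))\ge\epsilon$, Theorem 3.1 provides a listed concept $R=h(t^j)\subset h^*$ with $\mu(R\setminus h(t))\ge\sigma$. By A3), $\Phi(R\setminus h(t))\ge\omega(\sigma)=3m\tau$, again contrary to part 4). Therefore $\mu(h^*\setminus h(t))<\epsilon$, and (1.1) bounds the risk.

Finally, each round sorts and scans $2N$ examples $O(m^2)$ times, which gives the stated complexity. ■

## IV. Special Case of Massart Noise

Let $p=\mathrm{Prob}[y=1]$. The whole instance space has score $p-\eta$, so it is a seed when $p>\eta$. The learner can check this condition from the data. It holds in particular when $\mu(h^*)>\eta/(1-\eta)$.

We show that the complexity changes at $p=\eta$. Recall that a *statistical query* of tolerance $u$ asks for the mean of a function $q(x,y)\in[-1,1]$, and may receive any answer within $u$ of that mean [5]. For Boolean attributes, CGrow can be run using only such queries. The lower bound below adapts the removal of low-degree Fourier coefficients used in [12], [13]. We include it to show that it applies immediately below the threshold.

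*Theorem 4.1:* Consider Massart noise with a known bound $\eta\in(0,1/2)$.

1) If $\mu$ is latently convex and $p\ge\eta+g$, then with probability at least $1-\delta$, CGrow finds a conjunctive concept of risk at most $L(h^*)+\epsilon$. Its running time is polynomial in $m$, $1/\epsilon$, $1/g$, $1/(1-2\eta)$ and $\log(1/\delta)$.
2) Fix $\eta$, and let $\mu$ be uniform on $\{-1,1\}^n$. Suppose a statistical query algorithm makes at most $Q$ queries, each of tolerance at least $1/Q$. Suppose it attains excess risk at most $(1-2\eta)/(3n)$, with probability at least $1/2$, whenever $p\ge\eta-n^{-1/6}$. Then $Q\ge n^{\Omega(\log n)}$.

*Proof:*

1) Apply Theorem 3.2 with the whole space as the seed and $\omega(s)=(1-2\eta)s$.

2) Let $n$ be large and $k=\lfloor\log_2n\rfloor$. For a set $U$ of $k$ attributes, let $h_U=\{x:x_i=1\text{ for all }i\in U\}$. Write $\chi_V(x)=\prod_{i\in V}x_i$, and put

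$$\psi_U=2^{-k}\sum_{V\subset U,\ |V|>k/4}\chi_V,\qquad \theta=2^{-k}\sum_{l\le k/4}\binom kl.$$

Hoeffding's inequality gives $\theta\le e^{-k/8}\le n^{-1/6}$. The indicator of $h_U$ is $2^{-k}\sum_{V\subset U}\chi_V$. Hence $\psi_U=1-\theta$ on $h_U$, and $|\psi_U|\le\theta$ elsewhere. Define the labels by

$$\mathrm{Prob}[y=1\mid x]=\eta-\theta+(1-\eta)\psi_U(x).\tag{4.18}$$

This lies in $[1-2\theta,1]$ on $h_U$ and in $[\eta-2\theta,\eta]$ elsewhere. For large $n$ it therefore describes the target $h_U$ under Massart noise with bound $\eta$. Since $\psi_U$ has mean zero, $p=\eta-\theta$.

Fix the algorithm's random choices. Answer its queries exactly as if $y$ were independent of $x$ with mean $\eta-\theta$. For a query $q$, let $v(x)=q(x,1)-q(x,0)$ and $\hat v(V)=E[v\chi_V]$. The answer differs from the mean under (4.18) by at most $|E[v\psi_U]|$. By the Cauchy–Schwarz inequality,

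$$(E[v\psi_U])^2\le\sum_{V\subset U,\ |V|>k/4}\hat v(V)^2.$$

Choose $U$ uniformly. A fixed $V$ is contained in $U$ with probability at most $(k/n)^{|V|}$, and $\sum_V\hat v(V)^2\le4$. By Markov's inequality and a union bound, all the answers are valid for $U$ except with probability $4Q^3(k/n)^{k/4}$.

The output $h$ of this run does not depend on $U$. By (1.1), success requires $\mu(h\triangle h_U)\le2^{-k}/3$. Distinct targets differ on a set of probability at least $2^{-k}$, so $h$ succeeds for at most one $U$. Averaging over the algorithm's random choices gives

$$\frac12\le4Q^3(k/n)^{k/4}+\binom nk^{-1}.$$

The assertion follows. ■

*Remark 4.1:* A distributional assumption is needed even above the threshold. Mix the examples in part 2), in equal proportions, with the fixed example $x=(1,\dots,1)$, $y=1$. Then $p\ge1/2>\eta$. The added examples do not depend on $U$, so the same lower bound holds with the excess risk halved.

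## V. Applications to Risk Minimization

### A. From Weak Learning to the Bayes Risk

For any classifier $S$,

$$L(\emptyset)-L(S)=E[(2y-1)I\{x\in S\}]\le2\Phi(S).\tag{5.19}$$

Thus any classifier that improves on the null concept is a seed. It need not be conjunctive.

*Corollary 5.1:* Let $\mu$ be latently convex, and let the noise be Massart or Tsybakov noise with fixed, known parameters. Given a classifier $S$ with $L(S)\le L(\emptyset)-2g$, CGrow finds a conjunctive concept of risk at most $L(h^*)+\epsilon$ with probability at least $1-\delta$. Its running time and number of calls to $S$ are polynomial in $m$, $1/g$, $1/\epsilon$ and $\log(1/\delta)$. If $p\ge1/2+g$, one can take $S$ to be the whole space.

*Proof:* Combine (5.19), Remark 3.1 and Theorem 3.2. ■

Under Massart noise, $L(\emptyset)-L(h^*)\ge(1-2\eta)\mu(h^*)$. An agnostic learner therefore needs to be run only once, at accuracy $(1-2\eta)\mu(h^*)/2$, to supply a seed. For product and Gaussian distributions, this removes $\epsilon$ from the exponents of the bounds quoted in Section I, and puts this fixed accuracy in its place.

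### B. Approximate Local Optima

We now give a quantitative counterpart of the property of local optima reported in [1]. Changes of a single threshold do not suffice for this. Take two standard Gaussian attributes with correlation tending to one, and the target $\{Y_1\le1,\ Y_2\le1\}$. The concept $\{Y_1\le0,\ Y_2\le0\}$ stays far from the target, while the best improvement from changing one threshold tends to zero. We show that $m$ additional moves remove this obstacle.

Suppose that $\int_R(1/2-\nu_x)\,d\mu\ge\omega(s)$ whenever $\mu(R)\ge s$, where $\omega$ is nondecreasing and $0<\omega(s)\le s$. This holds with $\omega(s)=(1/2-\eta)s$ for Massart noise, and with (3.9) for Tsybakov noise. With $\sigma$ as in (3.10), put $\zeta=\omega(\sigma)/m$.

*Definition 5.1:* Let $\mu(h(t))>\zeta$. The *trimming* of $t$ is the vector $t'$ whose $i$th component is the least $s$ with $\mu(h(t)\cap\{z_i>s\})\le\zeta$. The $j$th *joint move* replaces $t$ by any chosen $j$-neighbor of $t'$, if one exists.

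The joint moves depend only on $t$ and the distribution of unlabeled instances.

*Theorem 5.2:* Assume A1). If $\mu(h(t))\ge2b$ and $\mu(h(t)\triangle h^*)\ge2\epsilon$, then the risk can be reduced by at least $\omega(\zeta)$, either by changing one threshold or by one of the $m$ joint moves.

*Proof:* Suppose first that $\mu(h(t)\cap\{z_i>t_i^*\})\ge\zeta$ for some $i$. Lowering $t_i$ to $t^*_i$ removes only instances outside $h^*$, and it reduces the risk by at least $2\omega(\zeta)$.

Otherwise $t'\le t^*$. The sets $h(t)\setminus h^*$ and $h(t)\setminus h(t')$ each have probability at most $m\zeta=\omega(\sigma)\le\min(b,\epsilon)$. Since $t'\le t$, it follows that

$$\mu(h(t'))\ge b,\qquad\mu(h^*\setminus h(t'))\ge\epsilon.$$

Trimming increases the risk by at most $\omega(\sigma)$. By Theorem 3.1, for some $j$, passing to the $j$-neighbor of $t'$ adds a subset of $h^*$ of probability at least $\sigma$. This reduces the risk by at least $2\omega(\sigma)$. The net reduction is at least $\omega(\sigma)\ge\omega(\zeta)$. ■

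A concept with $L(h)\le L(\emptyset)-2b$ has $\mu(h)\ge2b$, and descent preserves the first inequality. Steepest descent over these moves, started from such a concept, therefore reaches $\mu(h\triangle h^*)<2\epsilon$ within $1/\omega(\zeta)$ steps.

## VI. Discussion

For latently convex distributions under Massart or Tsybakov noise, we have shown that attaining the Bayes risk with a conjunctive concept is only polynomially harder than beating the null concept. Under Massart noise the whole problem is solved in polynomial time once positive labels are noticeably more frequent than the noise bound. Just below that frequency, statistical query algorithms need superpolynomial time.

The algorithm uses only order comparisons between attribute values, which is why continuous and discrete ordered attributes can be treated alike. With $\eta=1/2$, the score of a set is half the difference between its accuracy and that of the null concept. The labels are then needed only through the mean reinforcements used in [1].

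The results have three limitations. The polynomial bounds have high degree, and we have not tried to optimize them. Nominal attributes must be independent of the others, although a two-valued attribute can be regarded as ordered and so may be dependent. Finally, our guarantee concerns CGrow and the moves of Section V, and does not bound the convergence time of the automata team in [1].

The main open question concerns targets below the threshold. We do not know whether a seed can be found in quasipolynomial time under every log-concave distribution. By Theorem 3.2, such a procedure would give a quasipolynomial Massart learner for all targets, qualitatively matching the lower bound in Theorem 4.1.
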